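# Robust Regression for Lasso-like Algorithms under Mismatched Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang & Xu (2013) proved that $\ell_p$ regression under group-wise $\ell_p$-bounded disturbances is equivalent to a Lasso-like regularized regression. We remove the requirement that the exponents agree. When each summand of the disturbance has its own exponent $q_i\in[1,\infty]$, the worst-case error is given exactly by a maximum, over one scalar, of convex regularized objectives built from Lasso-like penalties. This includes the range $q_i<p$, where the usual duality argument fails. We then allow each group its own exponent, drawn from a fixed finite set $\mathcal Q$, and classify the complexity for every rational $1<p<\infty$. The problem is solvable in polynomial time if $|\mathcal Q|=1$ or $\min\mathcal Q\ge p$. In every other case it is NP-hard, even with at most four samples.

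## 1. Introduction

This paper studies the link between robustness and Lasso-like regularization when the disturbance and the error are measured in different norms. Given samples $\mathbf X\in\mathbb R^{n\times m}$, responses $\mathbf y\in\mathbb R^n$ and an uncertainty set $U$, robust linear regression solves

$$F^*=\min_{\boldsymbol\beta\in\mathbb R^m}F(\boldsymbol\beta),\qquad F(\boldsymbol\beta)=\max_{\boldsymbol\Delta\in U}\|\mathbf y-(\mathbf X+\boldsymbol\Delta)\boldsymbol\beta\|_p. \tag{1}$$

Suitable sets $U$ turn (1) into ridge regression (El Ghaoui & Lebret, 1997) or Lasso (Xu et al., 2010). The main theorem of Yang & Xu (2013) covers these together with group, fused and generalized Lasso. It requires every constraint on the disturbance to use the exponent $p$ of the loss. Yet the exponent $q$ of such a constraint has a separate meaning: a small $q$ describes corruption concentrated on few samples, and a large $q$ describes corruption spread over all of them.

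Two later works are closest to ours. Bertsimas & Copenhaver (2018, Theorem 4) treat a single entrywise $\ell_q$ ball. For $1<p<\infty$ and $q\ne p$, they show that the additive equivalence fails, and they bound $F$ between two regularized objectives whose penalties differ by the factor $n^{|1/p-1/q|}$. Stefansson et al. (2026) give exact reformulations and solvers for the squared loss over a Wasserstein ball of order $q\ge2$. They exclude $q<2$, where the Wasserstein risk is infinite. The same threshold appears for $q\to p$ norms of nonnegative matrices. These are computable for $q\ge p$ (Steinberg, 2005; Bhaskara & Vijayaraghavan, 2011), while the results of Gautier et al. (2020) for $q<p$ need further conditions on the matrix.

Our first result is an exact equivalence for all exponents, including any mixture of exponents above and below $p$. It yields one explicit convex program, with $O(\varepsilon^{-1/2}\log n)$ regularized pieces, that solves (1) to relative accuracy $\varepsilon$. We then give an algorithm polynomial in $\log(1/\varepsilon)$ whenever overlapping groups share their exponent. To our knowledge, both results are new even for a single ball with $1<q<p$. Finally, we determine exactly which sets of exponents remain tractable when groups overlap freely.

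**Notations.** Matrix norms are entrywise. A group is a subset $g\subseteq[m]$, and $\boldsymbol\Delta_g$ and $\boldsymbol\alpha_g$ denote restrictions to the columns or coordinates in $g$. Throughout, $1<p<\infty$. The conjugate exponents of $p,q,q_i$ are written $P,b,b_i$. A vector is *sorted* if it is nonnegative and nonincreasing. Powers of vectors are taken entrywise, and $\mathbf e_j$ is the $j$th unit vector.

## 2. Unified Framework for Mismatched Norms

### 2.1. Preliminary

Let $\mathbf W_1,\dots,\mathbf W_t\in\mathbb R^{m\times m}$. Let each $G_i$ be a family of possibly overlapping groups covering $[m]$, with bounds $c_g\ge0$. For $q_1,\dots,q_t\in[1,\infty]$, consider

$$U=\Big\{\sum_{i=1}^t\boldsymbol\Delta^{(i)}\mathbf W_i\ \Big|\ \|\boldsymbol\Delta^{(i)}_g\|_{q_i}\le c_g,\ \forall i\in[t],\ g\in G_i\Big\} \tag{2}$$

and the seminorms

$$\Omega_i(\boldsymbol\beta)=\max\{\boldsymbol\alpha^\top\mathbf W_i\boldsymbol\beta\mid \|\boldsymbol\alpha_g\|_{q_i}\le c_g,\ \forall g\in G_i\}.$$

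These include the penalties of all the Lasso-like algorithms named above. The result that we extend is the following.

**Theorem 1** (Yang & Xu, 2013, Theorem 3). *If $q_1=\dots=q_t=p$, then $F(\boldsymbol\beta)=\|\mathbf y-\mathbf X\boldsymbol\beta\|_p+\sum_i\Omega_i(\boldsymbol\beta)$.*

### 2.2. Main Results

Let $r_1\ge\dots\ge r_n$ be the absolute values of the entries of $\mathbf y-\mathbf X\boldsymbol\beta$. The exponents $1$ and $\infty$ only shift these residuals, so we define

$$a_j=r_j+\sum_{i:\,q_i=\infty}\Omega_i(\boldsymbol\beta)+\mathbb 1_{\{j=1\}}\sum_{i:\,q_i=1}\Omega_i(\boldsymbol\beta),\qquad I=\{i\mid 1<q_i<\infty\}.$$

For $\boldsymbol\lambda\in(0,\infty)^I$ and $\tau\ge0$, put

$$\phi_{\boldsymbol\lambda}(s)=\frac{s^P}{P}-\sum_{i\in I}\lambda_i\frac{s^{b_i}}{b_i},\qquad \rho_{\boldsymbol\lambda,\tau}(x)=\sup_{0\le s\le\tau}\{xs-\phi_{\boldsymbol\lambda}(s)\}.$$

Like the Huber loss, $\rho_{\boldsymbol\lambda,\tau}$ is convex with slope capped at $\tau$. Our regularized objective is

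$$L_\tau(\boldsymbol\beta,\boldsymbol\lambda)=\tau a_1-\phi_{\boldsymbol\lambda}(\tau)+\sum_{j=2}^n\rho_{\boldsymbol\lambda,\tau}(a_j)+\sum_{i\in I}\frac{\Omega_i(\boldsymbol\beta)^{q_i}}{q_i\lambda_i^{q_i-1}}.$$

**Theorem 2.** *For arbitrary $q_1,\dots,q_t\in[1,\infty]$, each $L_\tau$ is jointly convex in $(\boldsymbol\beta,\boldsymbol\lambda)$, and the robust objective for the set (2) satisfies*

$$\frac1pF(\boldsymbol\beta)^p=\max_{\tau\ge0}\ \inf_{\boldsymbol\lambda>0}L_\tau(\boldsymbol\beta,\boldsymbol\lambda)\qquad\text{for all }\boldsymbol\beta. \tag{3}$$

Dualizing a separable nonconvex problem lets the adversary randomize, and this usually leaves a gap (Aubin & Ekeland, 1976). The next lemma shows that here the largest coordinate can absorb all of the randomness. Its proof uses the classical sign-change technique for Tchebycheff systems (Karlin & Studden, 1966).

**Lemma 1.** *Let $V$ be a random variable with values in $[0,\sigma]$. There are numbers $\sigma'\ge\sigma$ and $c\ge0$ such that*

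$$(\sigma')^b+c^b\ \ge\ \sigma^b+\mathbb EV^b\qquad\text{for all }b>0,$$

*with equality for $b=P$.*

*Proof.* The case $\sigma=0$ is trivial. By the substitution $x\mapsto(x/\sigma)^P$, assume $\sigma=P=1$. Let $f(x)=x\log x$. For $c\in[0,\mathbb EV]$, put $\sigma'=1+\mathbb EV-c$. The quantity $f(\sigma')+f(c)-\mathbb Ef(V)$ is nonnegative at $c=0$, and it is nonpositive at $c=\mathbb EV$ by Jensen's inequality. Choose $c$ where it vanishes. The signed measure $\nu=\delta_{\sigma'}+\delta_c-\delta_1-\mathrm{law}(V)$ then annihilates $1$, $x$ and $f$.

Let $K(s)=\int(s-x)_+\,d\nu=\int(x-s)_+\,d\nu$. We have

$$K(s)=\begin{cases}-\mathbb E(s-V)_+ & 0\le s\le c,\\ \sigma'-1-\mathbb E(V-s)_+ & c\le s\le1,\\ (\sigma'-s)_+ & s\ge1.\end{cases}$$

The middle expression is nondecreasing. Hence, for some $s_0$, $K\le0$ on $(0,s_0)$ and $K\ge0$ on $(s_0,\infty)$.

Taylor's formula gives $\int K(s)s^{-1}ds=\int f\,d\nu=0$. This integral and the next converge because $|K(s)|\le2s$. If $s_0=0$, then $K\equiv0$, so we may take $s_0>0$. Taylor's formula now gives

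$$\int x^b\,d\nu=b(b-1)\int_0^\infty\big(s^{b-1}-s_0^{b-1}\big)\frac{K(s)}s\,ds\ \ge0,$$

since $(b-1)(s^{b-1}-s_0^{b-1})K(s)\ge0$ for all $s>0$. □

*Proof of Theorem 2.* Fix $\boldsymbol\beta$ and write $h_i=\Omega_i(\boldsymbol\beta)$. We begin with the rank-one argument behind Theorem 1. For $\mathbf u\neq0$, the maximum of $\mathbf u^\top\boldsymbol\Delta^{(i)}\mathbf W_i\boldsymbol\beta$ over admissible $\boldsymbol\Delta^{(i)}$ is $h_i\|\mathbf u\|_{b_i}$. Indeed, by Hölder's inequality, $\boldsymbol\alpha=\boldsymbol\Delta^{(i)\top}\mathbf u/\|\mathbf u\|_{b_i}$ is feasible in the definition of $\Omega_i$. Conversely, the value is attained by $\mathbf z\boldsymbol\alpha^\top$, where $\boldsymbol\alpha$ is optimal, $\|\mathbf z\|_{q_i}=1$ and $\mathbf u^\top\mathbf z=\|\mathbf u\|_{b_i}$.

By norm duality and the symmetry of $U$,

$$F(\boldsymbol\beta)=\max_{\mathbf u\ge0,\ \|\mathbf u\|_P=1}\Big\{\mathbf r^\top\mathbf u+\sum_{i=1}^th_i\|\mathbf u\|_{b_i}\Big\}.$$

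By the rearrangement inequality we may take $\mathbf u$ sorted, and then $\|\mathbf u\|_1=\sum_ju_j$ and $\|\mathbf u\|_\infty=u_1$. Therefore

$$F(\boldsymbol\beta)=\max_{\mathbf u\ge0,\ \mathbf u\ne0}\frac{\Gamma(\mathbf u)}{\|\mathbf u\|_P},\qquad\Gamma(\mathbf u)=\mathbf a^\top\mathbf u+\sum_{i\in I}h_i\|\mathbf u\|_{b_i}. \tag{4}$$

Let $J(\mathbf u)=\Gamma(\mathbf u)-\|\mathbf u\|_P^P/P$. Optimizing the scale of $\mathbf u$ gives $\max_{\mathbf u\ge0}J(\mathbf u)=F(\boldsymbol\beta)^p/p$, with a sorted maximizer.

Young's inequality gives, for $N\ge0$,

$$h_iN^{1/b_i}=\inf_{\lambda>0}\Big\{\frac{\lambda N}{b_i}+\frac{h_i^{q_i}}{q_i\lambda^{q_i-1}}\Big\}. \tag{5}$$

Taking $N=\|\mathbf u\|_{b_i}^{b_i}$, we obtain

$$J(\mathbf u)\le\inf_{\boldsymbol\lambda}L_{u_1}(\boldsymbol\beta,\boldsymbol\lambda)\qquad\text{for every sorted }\mathbf u. \tag{6}$$

So the right side of (3) reaches $F(\boldsymbol\beta)^p/p$ at some $\tau$.

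For the converse, fix any $\tau$. Write $\rho_{\boldsymbol\lambda,\tau}(a_j)$ as the maximum of $\mathbb E[a_jV_j-\phi_{\boldsymbol\lambda}(V_j)]$ over laws of $V_j$ on $[0,\tau]$. These laws form a weakly compact convex set. The resulting expression is continuous and affine in the laws, and convex in $\boldsymbol\lambda$. By the minimax theorem (Sion, 1958) and (5), $\inf_{\boldsymbol\lambda}L_\tau$ is the maximum over the laws of

$$a_1\tau+\sum_{j\ge2}a_j\mathbb EV_j+\sum_{i\in I}h_i\Big(\tau^{b_i}+\sum_{j\ge2}\mathbb EV_j^{b_i}\Big)^{1/b_i}-\frac1P\Big(\tau^P+\sum_{j\ge2}\mathbb EV_j^P\Big).$$

Start with $\sigma=\tau$ as the first coordinate. For $j=2,\dots,n$ in turn, replace $(\sigma,V_j)$ by the pair $(\sigma',c)$ of Lemma 1. The lemma applies at each step because $\sigma$ never decreases. The last term is unchanged, and no term involving $h_i$ decreases. The linear part changes by

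$$(a_1-a_j)(\sigma'-\sigma)+a_j(\sigma'+c-\sigma-\mathbb EV_j)\ge0.$$

The final value is $J(\mathbf u)$ for a deterministic $\mathbf u\ge0$, and so is at most $F(\boldsymbol\beta)^p/p$. This proves (3).

For convexity, let $x_j=|(\mathbf y-\mathbf X\boldsymbol\beta)_j|+\sum_{q_i=\infty}\Omega_i(\boldsymbol\beta)$. Since $\tau x-\rho_{\boldsymbol\lambda,\tau}(x)$ is nondecreasing in $x$,

$$\tau a_1+\sum_{j\ge2}\rho_{\boldsymbol\lambda,\tau}(a_j)=\tau\sum_{q_i=1}\Omega_i(\boldsymbol\beta)+\max_l\Big\{\tau x_l+\sum_{j\ne l}\rho_{\boldsymbol\lambda,\tau}(x_j)\Big\}.$$

Each $\rho_{\boldsymbol\lambda,\tau}(x_j)$ is a supremum of jointly convex functions. The term $\phi_{\boldsymbol\lambda}(\tau)$ is affine in $\boldsymbol\lambda$, and the penalties are perspectives of the convex functions $\Omega_i^{q_i}/q_i$. □

When no exponent is below $p$, the cap can be dropped. This gives the kind of dual formula familiar from Wasserstein robustness.

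**Corollary 1** (Large Exponents). *If all $q_i\ge p$, then*

$$\frac1pF(\boldsymbol\beta)^p=\inf_{\boldsymbol\lambda>0}\Big\{\sum_{j=1}^n\rho_{\boldsymbol\lambda,\infty}(a_j)+\sum_{i\in I}\frac{\Omega_i(\boldsymbol\beta)^{q_i}}{q_i\lambda_i^{q_i-1}}\Big\}.$$

*Proof.* The inequality "$\le$" follows from (5). As functions of $(\mathbf a,\mathbf h)$, the left side is continuous and the right side is monotone, so for "$\ge$" we may assume $\mathbf a,\mathbf h>0$. A maximizer $\mathbf u$ of $J$ is then positive. The choice $\lambda_i=h_i\|\mathbf u\|_{b_i}^{1-b_i}$ attains (5) and makes $u_j$ a stationary point of $a_js-\phi_{\boldsymbol\lambda}(s)$. This function is concave in $s^P$, so $u_j$ maximizes it. □

If all $q_i=p$, then $\rho_{\boldsymbol\lambda,\infty}(x)=(1-\sum_i\lambda_i)^{1-p}x^p/p$ for $\sum_i\lambda_i<1$, and minimizing over $\boldsymbol\lambda$ returns Theorem 1. If instead $1<q_i<p$ for some $i$, then $\rho_{\boldsymbol\lambda,\infty}\equiv\infty$, and the cap cannot be dropped. The following special case of Theorem 2 mixes the two regimes.

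**Corollary 2** (Fused Lasso). *Let $p=2$, $t=2$, $q_1=4/3$ and $q_2=4$. Let all groups be singletons, let $\mathbf W_1=\mathbf I$, and let $\mathbf W_2$ be the difference matrix. Then (3) holds with $\phi_{\boldsymbol\lambda}(s)=\frac12s^2-\frac14\lambda_1s^4-\frac34\lambda_2s^{4/3}$ and the penalty*

$$\frac{3}{4\lambda_1^{1/3}}\Big(\sum_kc_k|\beta_k|\Big)^{4/3}+\frac1{4\lambda_2^3}\Big(\sum_kc_k'|\beta_k-\beta_{k+1}|\Big)^4.$$

Few values of $\tau$ are needed, however many summands and exponents there are.

**Corollary 3** (Finite Convex Program). *Let $\bar F=\min_{\boldsymbol\beta}\{\|\mathbf y-\mathbf X\boldsymbol\beta\|_p+\sum_i\Omega_i(\boldsymbol\beta)\}$ be positive, let $0<\varepsilon\le1$, and let*

$$T=\big\{n^{-p}\bar F^{p-1}e^{l\sqrt\varepsilon}\ \big|\ l=0,1,\dots,\lceil2p\,\varepsilon^{-1/2}\log n\rceil\big\}.$$

*The convex function $\max_{\tau\in T}L_\tau(\boldsymbol\beta,\boldsymbol\lambda^\tau)$ of $\boldsymbol\beta$ and $(\boldsymbol\lambda^\tau)_{\tau\in T}$ has infimum at most $(F^*)^p/p$. Wherever its value is at most $(1+\varepsilon)(F^*)^p/p$, we have $F(\boldsymbol\beta)\le(1+C_p\varepsilon)F^*$, with $C_p$ depending only on $p$.*

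*Proof.* The first claim follows from (3). All ratios $\|\mathbf u\|_{b_i}/\|\mathbf u\|_P$ lie in $[1/n,n]$, so $\bar F/n\le F^*\le n\bar F$. Let $\mathbf u$ be a sorted maximizer in (4) with $\|\mathbf u\|_P=1$, so that $1/n\le u_1\le1$. There is $s=(F^*)^{p-1}e^x$ with $|x|\le\sqrt\varepsilon$ and $su_1\in T$. Applying (6) to $s\mathbf u$ gives $sF(\boldsymbol\beta)-s^P/P\le(1+\varepsilon)(F^*)^p/p$. Hence

$$\frac{F(\boldsymbol\beta)}{F^*}\le\frac{(1+\varepsilon)e^{-x}}p+\frac{e^{(P-1)x}}P=1+O(\varepsilon),$$

where the terms linear in $x$ cancel because $(P-1)/P=1/p$. □

## 3. General Uncertainty Sets

We now give every group its own exponent:

$$\hat U=\Big\{\sum_{i=1}^t\boldsymbol\Delta^{(i)}\mathbf W_i\ \Big|\ \|\boldsymbol\Delta^{(i)}_g\|_{q_g}\le c_g,\ \forall i\in[t],\ g\in G_i\Big\}. \tag{7}$$

A set of features may be listed more than once in $G_i$. Fix a rational $p$ and a nonempty finite set $\mathcal Q\subset[1,\infty]$ whose finite members are rational. The problem $\mathrm{RR}(p,\mathcal Q)$ takes rational data with all $q_g\in\mathcal Q$, and a rational $\varepsilon>0$. It asks for $F^*$ to within $\varepsilon$ and for a $\boldsymbol\beta$ with $F(\boldsymbol\beta)\le F^*+\varepsilon$. Polynomial time means polynomial in the bit length of the data and in $\log(1/\varepsilon)$.

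**Theorem 3.** *If $|\mathcal Q|=1$ or $\min\mathcal Q\ge p$, then $\mathrm{RR}(p,\mathcal Q)$ is solvable in polynomial time. Otherwise it is NP-hard.*

*Proof.* Combine Theorems 4 and 5 below. □

**Remark.** For least squares, $\ell_1$ and $\ell_2$ constraints on separate summands give the closed form $F=\|\mathbf a\|_2+\sum_{q_i=2}\Omega_i$, by (4). The same two norms on overlapping groups of one summand make the problem NP-hard.

## 4. Tractability

**Theorem 4.** *For every $p$ and $\mathcal Q$ as above, $\mathrm{RR}(p,\mathcal Q)$ is solvable in polynomial time on instances where either (a) any two overlapping groups of the same $G_i$ have the same exponent, or (b) all exponents are at least $p$.*

Part (b) follows from the change of variables of Steinberg (2005). Part (a) rests on the next lemma, which says that a few multipliers determine the maximizer of (4). The idea that at most one coordinate is exceptional is familiar from the equal variable method (Cîrtoaje, 2007).

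**Lemma 2.** *Let $\mathbf a\ne0$ be sorted and let all $h_i>0$. Let $\mathbf u$ be a sorted maximizer in (4) with $u_1=1$ and value $F$. Put*

$$\mu=F\|\mathbf u\|_P^{1-P},\qquad\lambda_i=h_i\|\mathbf u\|_{b_i}^{1-b_i},\qquad\psi_j(s)=a_js^{1-P}+\sum_{i\in I}\lambda_is^{b_i-P}.$$

*Let $j\ge2$. Then $\psi_j(1)\le\mu$. If $u_j>0$, then $\psi_j(u_j)=\mu$ and $\psi_j'(u_j)\le0$. If $a_j>0$, then $u_j$ is the smallest positive root of $\psi_j=\mu$.*

*Proof.* The vector $\mathbf u$ maximizes $\Gamma-F\|\cdot\|_P$ on the nonnegative orthant. The $j$th partial derivative of this function is $u_j^{P-1}(\psi_j(u_j)-\mu)$ if $u_j>0$, and $a_j$ if $u_j=0$. Thus $u_j>0$ implies $\psi_j(u_j)=\mu$, and $a_j>0$ implies $u_j>0$. Also $\psi_j(1)\le\psi_1(1)=\mu$.

The function $\psi_j$ is convex in $\log s$, so $0<u_j<1$ implies $\psi_j'(u_j)\le0$. If $u_j=1$, the second derivative of $\Gamma-F\|\cdot\|_P$ along $\mathbf e_1-\mathbf e_j$ is

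$$2\sum_i\lambda_i(b_i-1)-2\mu(P-1)=2\psi_j'(1),$$

and this must be nonpositive. When $a_j>0$ the convexity is strict, which gives the last claim. □

We use two standard results.

* **(E)** Given a weak membership oracle for a convex body with known inner and outer balls, and an approximate evaluation oracle for a finite convex function, the function can be minimized over the body to within $\varepsilon$ in oracle-polynomial time (Grötschel et al., 1988, Section 4.3).
* **(R)** In a fixed number of real variables, a system of integer polynomial equations and inequalities can be tested for feasibility, and its realizable sign patterns listed, in time polynomial in the number, degrees and bit lengths of the polynomials (Renegar, 1992; Basu et al., 2006).

*Proof of Theorem 4.* Call $(i,k)$ active if every group of $G_i$ containing $k$ has a positive bound. The function $F$ depends only on $\mathbf X\boldsymbol\beta$ and the active entries $(\mathbf W_i\boldsymbol\beta)_k$. By the symmetry of $\hat U$, both $\|\mathbf X\boldsymbol\beta\|_p$ and $\max_{\boldsymbol\Delta}\|\boldsymbol\Delta\boldsymbol\beta\|_p$ are at most $F(\boldsymbol\beta)+\|\mathbf y\|_p$. So these rational linear forms are bounded by $2^{\mathrm{poly}}$ on $\{F\le F(0)\}$. Taking a preimage of least norm shows that some minimizer has norm at most $2^{\mathrm{poly}}$. By (E), it remains to evaluate $F(\boldsymbol\beta)$.

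In case (b), put $\mathbf S^{(i)}=|\boldsymbol\Delta^{(i)}|^p$. Then $F(\boldsymbol\beta)^p$ is the maximum of

$$\sum_j\Big(|(\mathbf y-\mathbf X\boldsymbol\beta)_j|+\sum_{(i,k)\text{ active}}|(\mathbf W_i\boldsymbol\beta)_k|\,(S^{(i)}_{jk})^{1/p}\Big)^p$$

subject to $\mathbf S^{(i)}\ge0$ and $\|\mathbf S^{(i)}_g\|_{q_g/p}\le c_g^p$. The constraints are convex. The objective is concave because $(\sum_lx_l^{1/p})^p$ is. Apply (E) to its truncated hypograph.

In case (a), split each summand along the connected components of its overlap graph. This puts the set in the form (2). We compute each $\Omega_i(\boldsymbol\beta)$ by (E) and evaluate (4). Terms with $b_i=P$ add a constant and are removed. Merging terms with equal exponents leaves $k\le|\mathcal Q|$ terms. Since (4) is $n$-Lipschitz in each $a_j$ and $h_i$, we may assume that these are positive rationals.

Choose a positive integer $N$ for which $NP$ and all $Nb_i$ are integers. By Lemma 2, there is $\boldsymbol\theta\in(0,\infty)^{k+1}$ such that, for each $j\ge2$, the number $v_j=u_j^{1/N}\in(0,1]$ is the smallest positive root of

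$$f_j(v)=\theta_0a_jv^{N(1-P)}+\sum_{i=1}^k\theta_iv^{N(b_i-P)}-1,$$

and $f_j(1)\le0$. The exponents are integers, so $f_j''$ is a positive sum of monomials with nonnegative coefficients. It therefore varies on $[v_j/2,2v_j]$ by at most an integer factor $C$ depending only on $p$ and $\mathcal Q$.

We next approximate $v_j$ by a rational function of $\boldsymbol\theta$. Suppose that $d=\min(v_j,1-v_j)>0$. Since $f_j(v_j+d)\le0$, we have $|f_j'(v_j)|\ge\frac d2\min_{[v_j,v_j+d]}f_j''$. A Newton step from $v\in[v_j/2,v_j]$ thus gives a point $v^+\in[v,v_j]$ with

$$v_j-v^+=\frac{f_j''(\zeta)(v_j-v)^2}{2|f_j'(v)|}\le\frac Cd(v_j-v)^2\qquad\text{for some }\zeta\in[v,v_j]. \tag{8}$$

Fix a precision $2^{-B}$. Consider the grid of the $O(B)$ points $i2^{-l}/(2C)$ and $1-i2^{-l}/(2C)$, for $0\le i\le4C$ and $1\le l\le B$. Let $v_j^0$ be the largest grid point strictly below $v_j$.

* If $v_j^0<2^{-B}$ or $v_j^0\ge1-2^{-B}$, then $v_j-v_j^0\le2^{-B}$, and we take no Newton step.
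* Otherwise $d\ge2^{-B}$ and $v_j-v_j^0\le d/(2C)$. By (8), $\lceil\log_2B\rceil$ Newton steps reduce the error to at most $2^{-B}$.

Each step multiplies degree and bit length by at most a constant. Given $v_j^0$, the result is therefore a rational function $\tilde v_j(\boldsymbol\theta)$ of polynomial degree and bit length.

For $v\in(0,1]$, we have $v<v_j$ exactly when $f_j(v)>0$. The tuple $(v_2^0,\dots,v_n^0)$ is thus determined by the signs of $O(nB)$ affine functions of $\boldsymbol\theta$. By (R), we can list polynomially many tuples that include the correct one.

For each listed tuple, set $\tilde{\mathbf u}=(1,\tilde v_2^N,\dots,\tilde v_n^N)$. Find by bisection the supremum of $\Gamma(\tilde{\mathbf u})/\|\tilde{\mathbf u}\|_P$ over those $\boldsymbol\theta$ for which all $\tilde v_j$ are defined and lie in $[0,1]$. Each comparison is an instance of (R) in $2k+2$ variables, because $\|\tilde{\mathbf u}\|_b=z^N$ where $z\ge0$ and $z^{Nb}=1+\sum_j\tilde v_j^{Nb}$.

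No candidate exceeds $F(\boldsymbol\beta)$, by (4). The correct tuple and $\boldsymbol\theta$ come within $2^{\mathrm{poly}-B}$ of it, since the ratio is Lipschitz on $\{1\}\times[0,1]^{n-1}$. A polynomially large $B$ therefore suffices. □

## 5. Hardness

We now show that every remaining set of exponents is hard.

**Theorem 5.** *If $1\le q<p$ and $q<q'\le\infty$, then $\mathrm{RR}(p,\{q,q'\})$ is NP-hard, even for $t=1$ and $n\le4$.*

Only one column will be constrained in both norms. For a sorted $\mathbf r$ and $\eta,c>0$, define

$$\mathcal K(A)=\{\boldsymbol\delta\mid\|\boldsymbol\delta\|_q^q\le A,\ \|\boldsymbol\delta\|_{q'}\le c\},\qquad\Psi(A,h)=\max_{\boldsymbol\delta\in\mathcal K(A),\ \|\mathbf z\|_q\le h}\|\mathbf r+\eta\boldsymbol\delta+\mathbf z\|_p.$$

The next lemma finds a point at which trading the budget $A$ against the budget $h^q$ is a strictly nonconcave problem.

**Lemma 3.** *There are $n\le4$, a sorted $\mathbf r\in\mathbb R^n$ with $r_n=0$, positive numbers $\eta,c,F_0,A_0$, and a $C^3$ function $H$ such that, near $A_0$,*

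$$\Psi(A,H(A))=F_0,\qquad H>0,\qquad H'<0,\qquad(H^q)''<0.$$

*Proof for $q=1$.* Take $n=3$, $\mathbf r=(R,R,0)$, $\eta=1$, $c=\|(1,1)\|_{q'}$ and $F_0=2^{1/p}(R+1)$. For $x\in[0,1]$, let

$$\chi(x)=1+x-\big(2-(1-x)^{q'}\big)^{1/q'},\qquad\chi_R(x)=R+1+x-\big(F_0^p-(R+1-x)^p\big)^{1/p},$$

with $\chi(x)=x$ if $q'=\infty$. Both functions are increasing and vanish at $0$. The ratio $\chi'(x)/x$ is bounded below by a positive constant, while $\chi_R'(x)=O(x/R)$. Fix $R$ so large that $\chi_R'\le\chi'/2$ and $pR^{p-1}\ge2$. Then

$$\zeta(d)=d-\chi_R\big(\chi^{-1}(\min\{d,\chi(1)\})\big)$$

has slope at least $1/2$.

We claim that $\Psi(2-y,\zeta(y))=F_0$ for $0<y<\chi(1)$. By rearrangement, it suffices to consider sorted $\boldsymbol\delta$ and $\mathbf z=\zeta(y)\mathbf e_1$. Write $\delta_2=1-x$ and $\delta_1=1+x-d$. Feasibility gives $x\in[0,1]$, $d\ge\chi(x)$ and $d\ge y+\delta_3$. Hence $d-\chi_R(x)\ge\zeta(d)\ge\zeta(y)+\delta_3/2$, so

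$$R+\delta_1+\zeta(y)\le R+1+x-\chi_R(x)-\delta_3/2.$$

Thus $\|\mathbf r+\boldsymbol\delta+\mathbf z\|_p^p\le F_0^p-pR^{p-1}\delta_3/2+\delta_3^p\le F_0^p$. Equality holds for $\delta_3=0$ and $d=\chi(x)=y$, which proves the claim.

Set $H(A)=\zeta(2-A)$. If $q'=\infty$, then $\zeta(y)=y-\chi_R(y)$ has negative second derivative near $0$. Otherwise put $\gamma=q'-1$ and $\alpha=(p-1)/(R+1)\le\gamma/2$. Expanding gives $\chi=\gamma x^2-\gamma^2x^3+O(x^4)$ and $\chi_R=\alpha x^2-\alpha^2x^3+O(x^4)$. Therefore

$$\zeta(y)=(1-\alpha/\gamma)y-\alpha(\gamma-\alpha)(y/\gamma)^{3/2}+\cdots$$

is a convergent series in $\sqrt y$, and $\zeta''<0$ for small $y>0$. Any $A_0$ slightly below $2$ will do. □

*Proof for $q>1$.* Here $P<b<\infty$, and we take $n=4$. We construct a degenerate maximum of (4) and then perturb it.

*Step 1: a degenerate maximum.* Let $\mathbf u(s)=(1,s,s,0)$ and $N_b(s)=\|\mathbf u(s)\|_b$, and define $N_P$ likewise. Then

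$$N_b''(s)=2(b-1)s^{b-2}(1+2s^b)^{1/b-2}.$$

The ratio $N_b''/N_P''$ tends to $0$ as $s\downarrow0$, and its logarithmic derivative at $s=1$ is $-(b-P)/3<0$. So it attains its maximum $F_0$ over $(0,1]$ at some $s_0\in(0,1)$. The function $\omega=F_0N_P-N_b$ is strictly convex on $[0,1]$, and $\omega''(s_0)=\omega'''(s_0)=0$.

Write the tangent of $\omega$ at $s_0$ as $a_1+2a_2s$. Since $\omega'(0)=0$, we have $a_2>0$. The function $\omega-(s+\frac12)\omega'$ is strictly decreasing and vanishes at $1$. Its value at $s_0$ is $a_1-a_2$, so $a_1>a_2$. Put

$$\mathbf a=(a_1,a_2,a_2,0),\qquad D(\mathbf u)=F_0\|\mathbf u\|_P-\|\mathbf u\|_b-\mathbf a^\top\mathbf u.$$

Let $\mathcal C$ be the compact set of sorted vectors with $u_1=1$. By Lemma 2, every maximizer of $(\mathbf a^\top\mathbf u+\|\mathbf u\|_b)/\|\mathbf u\|_P$ in $\mathcal C$ has $u_2=u_3$. It also has $u_4=0$, because $\psi_4'>0$. It follows that $D\ge0$ on $\mathcal C$, with $\mathbf u(s_0)$ as its only zero. Moreover, $D(\mathbf u(s))=O((s-s_0)^4)$.

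Write nearby points of $\mathcal C$ as $\mathbf u=(1,s+e,s-e,v)$. The function $D$ is even in $e$, and at $\mathbf u(s_0)$ we compute $\partial_e^2D=2N_b''(s_0)(s_0^P-s_0^b)>0$. Since also $b>P$, there is $c_1>0$ such that, near $\mathbf u(s_0)$,

$$D(\mathbf u)\ge D(\mathbf u(s))+c_1(e^2+v^P). \tag{9}$$

*Step 2: the column with two constraints.* Choose $\boldsymbol\delta^0=(d_1,d_2,d_2,0)$ with $d_1>d_2>0$ such that $\boldsymbol\nu=\mathbf u(s_0)-(\boldsymbol\delta^0)^{q-1}$ is a nonzero outer normal at $\boldsymbol\delta^0$ to the $\ell_{q'}$ ball of radius $c=\|\boldsymbol\delta^0\|_{q'}$. For finite $q'$, solve $d_j^{q-1}+d_j^{q'-1}=u_j(s_0)$. For $q'=\infty$, take $d_1^{q-1}=(1+s_0)/2$ and $d_2^{q-1}=s_0$.

Let $A=\|\boldsymbol\delta^0\|_q^q+x$. In the plane spanned by the vectors $\mathbf u(s)$, the normals $(\boldsymbol\delta^0)^{q-1}$ and $\boldsymbol\nu$ are independent. For small $x$, the two spheres bounding $\mathcal K(A)$ therefore meet in this plane at a point $\boldsymbol\delta(x)$ that is analytic in $x$, with

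$$\boldsymbol\delta(0)=\boldsymbol\delta^0,\qquad\boldsymbol\nu^\top\boldsymbol\delta'(0)=0,\qquad\mathbf u(s_0)^\top\boldsymbol\delta'(0)=1/q. \tag{10}$$

For $(s,x)$ near $(s_0,0)$, the vector $\mathbf u(s)$ is a positive combination of the two normals at $\boldsymbol\delta(x)$, in which $\boldsymbol\delta(x)^{q-1}$ has coefficient at least $1/2$. On bounded sets, $|z|^q$ exceeds its tangent at a positive point by at least a quadratic. Hence, for some $c_2>0$ and all $\tilde{\boldsymbol\delta}\in\mathcal K(A)$,

$$\mathbf u(s)^\top(\tilde{\boldsymbol\delta}-\boldsymbol\delta(x))\le-c_2\Big(\sum_{j\le3}(\tilde\delta_j-\delta_j(x))^2+|\tilde\delta_4|^q\Big).$$

By Young's inequality, the support function $S_A$ of $\mathcal K(A)$ satisfies

$$S_A(\mathbf u)\le\mathbf u(s)^\top\boldsymbol\delta(x)+O(e^2+v^b),\qquad S_A(\mathbf u(s))=\mathbf u(s)^\top\boldsymbol\delta(x). \tag{11}$$

*Step 3: the level curve.* Fix a neighborhood of $\mathbf u(s_0)$ on which (9) and (11) hold. Let $\mathbf r=\mathbf a-\eta\boldsymbol\delta^0$, which is sorted for small $\eta>0$. With $s$ ranging over the corresponding closed interval around $s_0$, define

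$$M(x)=\min_s\frac{D(\mathbf u(s))-\eta\,\mathbf u(s)^\top(\boldsymbol\delta(x)-\boldsymbol\delta^0)}{N_b(s)}=O(|x|).$$

We claim that $\Psi(A,1+M(x))=F_0$ for small $\eta$ and $x$. By duality and rearrangement, this says that

$$D(\mathbf u)-\eta\big(S_A(\mathbf u)-\mathbf u^\top\boldsymbol\delta^0\big)-M(x)\|\mathbf u\|_b$$

has minimum $0$ on $\mathcal C$. Outside the neighborhood the expression is positive, because $D$ is bounded away from zero there. Inside it, (9) and (11) show that the expression exceeds its value at $\mathbf u(s)$ by at least $(c_1-O(\eta+|x|))(e^2+v^P)\ge0$. Along $\mathbf u(s)$ its minimum is $0$ by the definition of $M$. This proves the claim. Fix $\eta$ and set $H(A)=1+M(x)$.

Let $\vartheta(s)=\mathbf u(s)^\top\boldsymbol\delta'(0)/N_b(s)$. By (10), $\vartheta(s_0)>0$. Also $\vartheta'(s_0)\ne0$. Otherwise $\boldsymbol\delta'(0)$ would be a positive multiple of $\mathbf u(s_0)^{b-1}$, contradicting $\boldsymbol\nu^\top\boldsymbol\delta'(0)=0$.

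For $x\downarrow0$, write $M(x)=-\eta\vartheta(s_0)x-E(x)$. The minimizing $s$ tends to $s_0$, so $E(x)\le o(x)$. Testing $s=s_0\pm c_3x^{1/3}$ with a small constant $c_3$, and using $D(\mathbf u(s))=O((s-s_0)^4)$, gives $E(x)\ge c_4x^{4/3}$ with $c_4>0$.

The exponents are rational, so $E$ is semialgebraic and has a convergent Puiseux expansion. Its leading term must be $c_5x^\gamma$ with $c_5>0$ and $1<\gamma\le4/3$. Differentiating termwise gives $H\to1$, $H'\to-\eta\vartheta(s_0)$ and $H''\to-\infty$ as $x\downarrow0$. Any sufficiently small $x>0$ provides $A_0$. □

The conclusion of Lemma 3 is a first-order statement over the reals with rational coefficients. By the Tarski–Seidenberg principle (Basu et al., 2006), its constants can be chosen algebraic. They can then be computed to $B$ bits in time polynomial in $B$.

*Proof of Theorem 5.* Given a nonempty rational polytope $\Pi$ and a rational affine function $l$, it is NP-hard to decide whether

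$$\mathrm{OPT}=\max_{\boldsymbol\xi\in\Pi}\{\xi_1^2+l(\boldsymbol\xi)\}\ge0$$

(Pardalos & Vavasis, 1991). The maximum is attained at a vertex. In a negative instance we therefore have $\mathrm{OPT}\le-\varepsilon_0$, for a computable $\varepsilon_0=2^{-\mathrm{poly}}$.

*Step 1: group constraints.* New variables defined by equations $\xi+\xi'=0$ and $\xi+\xi'+\xi''=0$ express negation and addition, and hence integer multiples by repeated doubling. After rescaling, we may assume that $\Pi\subseteq[-1,1]^N$ is given by constraints $\sum_{k\in g}\xi_k\le d_g$ for $g\in G$, with equality required for $g\in G_=\subseteq G$. We may also assume that $G$ contains the bounds $\xi_k\le1$ and that every variable occurs in an equation.

Let $\Pi^+$ be the polyhedron obtained by dropping the equality requirements, and let $e(\boldsymbol\xi)=\sum_{g\in G_=}(d_g-\sum_{k\in g}\xi_k)$. By Hoffman's (1952) error bound, each $\boldsymbol\xi\in\Pi^+$ lies within distance $2^{\mathrm{poly}}e(\boldsymbol\xi)$ of $\Pi$. For a sufficiently large $\Lambda=2^{\mathrm{poly}}$, the function

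$$Z(\boldsymbol\xi)=\min(\xi_1^2,1)+l(\boldsymbol\xi)-\Lambda e(\boldsymbol\xi)=\min(\xi_1^2,1)+\gamma_0+\sum_{k=1}^N\gamma_k\xi_k$$

thus has maximum $\mathrm{OPT}$ over $\Pi^+$, and $\gamma_1,\dots,\gamma_N>0$.

*Step 2: the instance.* Choose a small constant $h_0>0$. Define $w,\bar A>0$ by $w\bar A^{1/q}=H(A_0)-h_0=-q\bar AH'(A_0)$. Then

$$h_0+w(\bar A+x)^{1/q}-H(A_0-x)=\kappa x^2+O(|x|^3), \tag{12}$$

where $2\kappa=-H''(A_0)-(q-1)H'(A_0)^2/(H(A_0)-h_0)$. Since $(H^q)''<0$, we have $\kappa>0$ for small $h_0$.

Let $\sigma=2^{-\mathrm{poly}}$ be small. Use columns $0,\dots,N+1$ and write $B_k=\|\boldsymbol\Delta_k\|_q^q$. Impose the group constraints

$$\sum_{k\in g}B_k\le|g|\bar A+\sigma d_g\quad(g\in G),\qquad B_0+B_1\le A_0+\bar A,$$

$$B_0\le A_0+\sigma,\qquad\|\boldsymbol\Delta_0\|_{q'}\le c,\qquad B_{N+1}\le1.$$

Define positive weights by $w_0=\eta$ and

$$w_k=w\mathbb 1_{\{k=1\}}+q\kappa\sigma\gamma_k\bar A^{1-1/q}\quad(k\in[N]),\qquad w_{N+1}=h_0+\kappa\sigma^2\gamma_0-q\kappa\sigma\bar A\sum_{k=1}^N\gamma_k.$$

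Let $V=\max\|\mathbf r+\boldsymbol\Delta\mathbf w\|_p$ under these constraints.

*Step 3: its value.* Write $B_k=\bar A+\sigma\xi_k$ for $k\in[N]$. Then $\boldsymbol\xi$ ranges over a subset of $\Pi^+$ that contains $\Pi$. Taking $B_0$ and $B_{N+1}$ as large as allowed gives $V=\max_{\boldsymbol\xi}\Psi(A(\boldsymbol\xi),h(\boldsymbol\xi))$, where

$$A(\boldsymbol\xi)=A_0-\sigma\max(\xi_1,-1),\qquad h(\boldsymbol\xi)=w_{N+1}+\sum_{k=1}^Nw_k(\bar A+\sigma\xi_k)^{1/q}.$$

Apply (12) at $x=\sigma\max(\xi_1,-1)$, and bound the remaining concave terms by their tangents at $\xi_k=0$. This yields

$$h(\boldsymbol\xi)-H(A(\boldsymbol\xi))\le\kappa\sigma^2Z(\boldsymbol\xi)+O(\sigma^3).$$

For $\boldsymbol\xi\in\Pi$, equality holds up to $O((1+\sum_{k\ge1}\gamma_k)\sigma^3)$.

As a function of $h$, $\Psi$ is a maximum of affine functions with slopes $\|\mathbf u\|_b/\|\mathbf u\|_P\in[1/4,4]$, and it equals $F_0$ at $h=H(A)$. For sufficiently small $\sigma=2^{-\mathrm{poly}}$, we conclude that

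$$\mathrm{OPT}\ge0\ \Rightarrow\ V\ge F_0-\frac{\kappa\sigma^2\varepsilon_0}{16},\qquad\mathrm{OPT}<0\ \Rightarrow\ V\le F_0-\frac{\kappa\sigma^2\varepsilon_0}8.$$

*Step 4: the regression problem.* Choose $\mathbf W_1$ with $\mathbf W_1\boldsymbol\beta=\beta_0\mathbf w$. For a large number $K$, choose $\mathbf X$ with $\mathbf X\boldsymbol\beta=K\beta_0\mathbf e_n$, and let $\mathbf y=\mathbf r+K\mathbf e_n$. At $\beta_0=1$ we have $F=V$. A minimizer must therefore have $|1-\beta_0|\le V/K$. Since $r_n=0$, its absolute residual dominates $\mathbf r$ entrywise. Hence $(1-V/K)V\le F^*\le V$.

Take $K=2^{\mathrm{poly}}$, and round $\mathbf r$, $\mathbf w$ and the group bounds to relative error $2^{-\mathrm{poly}}$. By monotonicity and homogeneity, the rounding changes $V$ by a relative amount of the same order. Approximating $F^*$ to within $2^{-\mathrm{poly}}$ then decides whether $\mathrm{OPT}\ge0$. □

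**Remark.** Theorem 5 concerns the optimal value at exponentially small accuracy, which is the accuracy that Theorem 4 delivers. It does not exclude algorithms polynomial in $1/\varepsilon$. The degree of the polynomial in Theorem 4 depends on $p$ and $\mathcal Q$, whereas the number of pieces in Corollary 3 does not depend on the $q_i$.

## 6. Conclusions

We extended the equivalence of Yang & Xu (2013) from matched norms to arbitrary exponents. The Lasso-like penalties persist, and the loss becomes a Huber-like function whose slope is capped by one adversarial scalar. The resulting formula is exact on both sides of the threshold $q=p$. For a fixed finite set of exponents, the problem is solvable in polynomial time whenever overlapping groups share their exponent. With unrestricted overlaps, it is NP-hard as soon as two exponents are allowed and one of them is below $p$, and it is polynomial otherwise.
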